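\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\e{\mathrm{e}}
\def\dif{\mathrm{d}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\mN{\mathbb{N}}
\def\bP{\mathbf{P}}
\def\bxi{{\boldsymbol{\xi}}}
\def\TV{\mathrm{TV}}
\def\dv{\operatorname{div}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cV{\mathcal{V}}
\def\1{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title[Monte Carlo rates for zero-order sampling]
{Near-Optimal Monte Carlo Rates for Sampling-Based Zero-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang's zero-order optimization algorithm samples a compactly supported density $f$ by an SDE on $[0,1]$ whose drift is computed from one fixed set of $N$ Gaussian vectors. The known total variation error at time $t$ is of order $\e^{C/(1-t)}\|f\|_2N^{-1/2}$. We improve this in three ways.
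(i) Rate: for every bounded measurable $f$, the error is at most $C\|f\|_\infty N^{-1}\log(\e/(1-t))$, even for the law of the whole path.
(ii) Terminal time: for $f\in L^p$, $1<p\leq\infty$, the output is within $O(N^{-(1-1/p)}\log N)$ of the target in the L\'evy--Prokhorov distance. The same holds in total variation under a mild condition that allows jumps and zeros.
(iii) Optimality: the exponent $1-1/p$ cannot be improved for any $p$, and for path laws the logarithm in (i) has the exact order.
\end{abstract}

\maketitle

\section{Introduction}

One can minimize a function $U$ without derivatives by drawing points from the Gibbs density $f\propto\e^{-\theta U}$, with $\theta$ large, and keeping the best one. Zhang \cite{Z1} built an optimization algorithm on this principle. Its sampler is a stochastic differential equation on the unit time interval, and each evaluation of the drift uses $N$ values of $U$. Any guarantee for the algorithm rests on the distance between the law of this equation and the target. In this paper we determine the worst-case order of that distance in $N$, up to one logarithm.

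\subsection{Sampling via an SDE with Monte Carlo Drift}
Let $f$ be a Borel probability density on $\mR^d$ that vanishes outside the ball $B_K$. Put $\mu(\dif z)=f(z)\dif z$ and let $\eta\sim\mu$. Fix $\eps,\gamma>0$ and $\lambda>1$. For $t\in[0,1)$ set
\[
\sigma_t=1-t,\quad \ell_t=\eps t+\gamma\sigma_t,\quad a_t=\sqrt{\ell_t\sigma_t},\quad \tau_t=\sqrt{\lambda\ell_t/\sigma_t}.
\]
The general schedules $\sigma_t$ of \cite{Z1} reduce to this one by a deterministic time change, so our estimates hold for them too. Introduce the kernels
\[
k_t(x,z)=\frac{\e^{-|x-tz|^2/(2a_t^2)}}{(2\pi a_t^2)^{d/2}},\qquad
q_t(x,z)=\frac{\e^{-|x-z|^2/(2\lambda a_t^2)}}{(2\pi\lambda a_t^2)^{d/2}},
\]
and let
\[
\phi_t(x)=\int k_t(x,z)f(z)\dif z,\quad
\pi_{t,x}(z)=\frac{k_t(x,z)f(z)}{\phi_t(x)},\quad
m_t(x)=\int z\,\pi_{t,x}(z)\dif z.
\]
The exact sampler is
\begin{equation}\label{SDE}
\dif X_t=b_t(X_t)\dif t+\sqrt\eps\,\dif W_t,\quad X_0\sim\mathcal N(0,\gamma I_d),\quad
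b_t(x)=\frac{m_t(x)-x}{\sigma_t}.
\end{equation}

Let $\bxi=(\xi_1,\dots,\xi_N)$ be i.i.d.\ standard Gaussian vectors, independent of $(X_0,W)$. They are drawn once and used at all times. The points $Z_i=x-\sqrt\lambda a_t\xi_i$ have density $q_t(x,\cdot)$ and receive the weights
\begin{equation}\label{H}
\cH_t(x,\xi_i)=\frac{k_t(x,Z_i)f(Z_i)}{\lambda^{d/2}q_t(x,Z_i)}
=f(Z_i)\exp\Big(\tfrac12|\xi_i|^2-\tfrac12\big|\sqrt\lambda\xi_i+\tfrac{\sigma_t}{a_t}Z_i\big|^2\Big).
\end{equation}
Let $m^N_t(x)$ be the weighted mean of the $Z_i$. When all weights vanish, a case not specified in \cite{Z1}, we put $m^N_t(x)=x$. The Monte Carlo sampler is
\begin{equation}\label{SDEN}
\dif X^N_t=b^N_t(X^N_t)\dif t+\sqrt\eps\,\dif W_t,\quad X^N_0=X_0,\quad
b^N_t(x)=\frac{m^N_t(x)-x}{\sigma_t}.
\end{equation}
Since $-b^N_t/\tau_t$ is zero or a weighted mean of the $\xi_i$,
\begin{equation}\label{bN}
|b^N_t(x)|\leq\min\Big\{(K+|x|)/\sigma_t,\ \tau_t\max_i|\xi_i|\Big\}.
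\end{equation}
Given $\bxi$, the drift is thus bounded on each $[0,T]$ with $T<1$, so \eqref{SDEN} has a unique strong solution \cite{Ve}. The solution extends continuously to $t=1$ because $\tau$ is integrable.

Write $\mu_t,\mu^N_t$ for the laws of $X_t,X^N_t$, and $\bP_t,\bP^N_t$ for the laws of the paths on $[0,t]$. As in \cite{Z1}, these laws include the randomness of $\bxi$. Our starting point is the following result.

\begin{theorem}[Zhang]\label{ThZ}
{\rm(a)} {\rm(\cite{Z2}, \cite[Theorem 1.1]{Z1})} Equation \eqref{SDE} has a unique solution, $X_t$ has density $\phi_t$ for $t<1$, and $X_1\sim\mu$.

{\rm(b)} {\rm(\cite[Theorem 3.2]{Z1})} If $d\geq3$, $\eps\leq\gamma$ and $\lambda\geq9$, then for $t\in(0,1)$,
\begin{equation}\label{old}
\|\mu^N_t-\mu_t\|_\TV\leq
\frac{\sqrt8K(9\pi\lambda\gamma/4)^{d/4}}{\sqrt{\eps(d-2)}}\cdot
\frac{\e^{3K^2/(\eps\sigma_t)}\|f\|_2}{\sqrt N}.
\end{equation}
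\end{theorem}

Estimate \eqref{old} is informative only while $\sigma_t\gtrsim1/\log N$. At such times $X_t$ still carries noise of size $(\log N)^{-1/2}$. Hence \eqref{old} approximates $\mu$ only at a logarithmic rate, and it gives no total variation bound at $t=1$.

Related samplers have been analyzed under other assumptions.
\begin{itemize}
\item For the Schr\"odinger--F\"ollmer sampler \cite{HJ}, Wang and Zhang \cite{WZ} prove a total variation error $O(dh|\log h|+d/N)$ with step size $h$. This is the closest result of order $1/N$ known to us. Their estimator uses gradients and fresh samples at each step. The density ratio to a Gaussian must be $C^4$, with bounded derivatives and a positive lower bound, which excludes every target considered here.
\item Kaneko and Nakano \cite{KN} treat densities that vanish at the boundary of a domain, with the exact drift.
\item Ren, He and Ouyang \cite{RHO} study derivative-free drifts. With fresh samples and a smooth strongly log-concave target, their Monte Carlo error in Wasserstein distance has order $N^{-1/2}$. With reused samples from a fixed proposal they prove convergence without a rate.
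\item Vacher, Chehab and Korba \cite{VCK} use self-normalized importance sampling in a reverse diffusion and obtain polynomial query complexity in fixed dimension.
\end{itemize}

\subsection{Main Results}
Our results hold for all $d\geq1$, $\eps,\gamma>0$ and $\lambda>1$. The error is governed by the largest mass that $\mu$ gives to a set of volume $1/N$,
\[
\omega_N:=\sup\{\mu(A):\ |A|\leq1/N\}.
\]
For every density, $\omega_N\to0$. Covering $B_K$ by $\lceil N|B_K|\rceil$ such sets and using H\"older's inequality, we get
\begin{equation}\label{om}
c/N\leq\omega_N\leq\|f\|_pN^{-(1-1/p)},\qquad 1\leq p\leq\infty.
\end{equation}

\textbf{Before the terminal time} (Theorem \ref{Th1}). With no regularity of $f$,
\begin{equation}\label{new}
\|\mu^N_t-\mu_t\|_\TV\leq\|\bP^N_t-\bP_t\|_\TV\leq C\times
\begin{cases}
\omega_N\min\{1/\sigma_t,\ \log(\e N/\sigma_t)\},\\[2pt]
\|f\|_\infty N^{-1}\log(\e/\sigma_t),\\[2pt]
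\|f\|_2^2N^{-1}\e^{C/\sigma_t}.
\end{cases}
\end{equation}
All three bounds hold at once. For $f\in L^2$, the first replaces the exponential in \eqref{old} by a logarithm, and the third squares the rate. For bounded $f$, the second does both.

\textbf{At the terminal time} (Theorems \ref{Th2} and \ref{Th3}). For every $f$, the L\'evy--Prokhorov distance satisfies
\[
d_{\rm LP}(\mu^N_1,\mu)\leq C\omega_N\log(\e N).
\]
Suppose in addition that, for some $\kappa\in(0,1]$ and $\Lambda\geq1$,
\begin{equation}\label{reg}
\|f(\cdot+y)-f\|_1\leq\Lambda|y|^\kappa,\qquad y\in\mR^d.
\end{equation}
This holds, for example, for every density of bounded variation. Then
\[
\sup_{t\in[0,1]}\|\mu^N_t-\mu_t\|_\TV\leq C_\kappa\,\omega_N\log(\e N\Lambda).
\]

\textbf{Optimality} (Theorems \ref{Th4} and \ref{Th5}). Both terminal bounds are attained up to the factor $\log N$. The exponential in the third line of \eqref{new} cannot be avoided. For every bounded $f$ satisfying \eqref{reg}, the second line is the exact order of $\|\bP^N_t-\bP_t\|_\TV$ in the range $\log N\ll\log(1/\sigma_t)\leq N$.

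The proof of \eqref{old} applies Pinsker's inequality to the mean square error of the drift and bounds $\phi_t$ from below pointwise. We change both steps. Averaging the Girsanov density over $\bxi$ first removes the square root. An integration by parts and two maximal inequalities then control the regions where $\phi_t$ is small.

\subsection{Organization and Notations}
\begin{itemize}
\item Section \ref{S2} contains two general estimates for random drifts.
\item Section \ref{S3} proves \eqref{new}, and Section \ref{S4} treats the terminal time.
\item Section \ref{S5} proves the lower bounds.
\item Section \ref{S6} returns to optimization.
\end{itemize}
We use the following conventions.
\begin{itemize}
\item Unless stated otherwise, $C,c>0$ depend only on $(d,K,\eps,\gamma,\lambda)$, and $C_\kappa$ may also depend on $\kappa$.
\item $|A|$ is Lebesgue measure, $\|\cdot\|_p$ is the norm of $L^p(\mR^d)$, and $\|\nu\|_\TV=\sup_A|\nu(A)|$.
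\item $\mE_\bxi$ integrates over $\bxi$ only.
\item Space derivatives act on $x$, and $\cL=\partial_t+\frac\eps2\Delta+b_t\cdot\nabla$.
\end{itemize}

\section{Error estimates for random drifts}\label{S2}

We first show that, in total variation, a random drift costs only its bias plus its mean square error. That centered drift noise acts at second order is known for stochastic gradient Langevin schemes with fresh noise at each step; see \cite{DNR}. The next lemma allows the same noise to be used at all times.

\begin{lemma}\label{LeG}
Let $X$ and $\hat X$ solve SDEs on $[0,T]$ with noise $\sqrt\eps\,\dif W$, a common square integrable initial value, and Borel drifts $b_t(x)$ and $b_t(x)+u_t(x,\bxi)$. Assume that $\bxi$ is independent of $(X_0,W)$ and that both drifts are bounded by a constant multiple of $1+|x|$. Let $\zeta$ be a stopping time on path space with values in $[0,T]\cup\{\infty\}$. Evaluate $\zeta$ at $X$ and put
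\[
\mathcal E:=\mP(\zeta\leq T)+\mE\int_0^{\zeta\wedge T}|u_t(X_t,\bxi)|^2\dif t
+\mE\Big(\int_0^{\zeta\wedge T}|\mE_\bxi u_t(X_t,\bxi)|^2\dif t\Big)^{1/2}.
\]
Then the path laws $\bP,\hat\bP$ of $X,\hat X$ satisfy $\|\hat\bP-\bP\|_\TV\leq C\mathcal E$, with $C=C(\eps)$. Moreover, for every Borel function $G$ with values in $[0,1]$,
\[
\mE G(\bxi,\hat X_T)\leq2\mE G(\bxi,X_T)+C\mathcal E.
\]
\end{lemma}

\begin{proof}
Let
\[
\mathcal M=\frac1{\sqrt\eps}\int_0^{\zeta\wedge T}u_t(X_t,\bxi)\cdot\dif W_t,\quad
Q=\frac1\eps\int_0^{\zeta\wedge T}|u_t(X_t,\bxi)|^2\dif t,\quad
D=\e^{\mathcal M-Q/2}.
\]
Girsanov's theorem applies to drifts of linear growth \cite[Corollary 3.5.16]{KS}. It shows that, given $\bxi$, $D$ is the density of the law of $\hat X$ with respect to $\bP$ on the stopped $\sigma$-field $\mathcal F_{\zeta\wedge T}$. Since $\mE D=1$ and $\mE\mathcal M=0$, the nonnegative variable $D-1-\log D$ has mean $\mE Q/2$. Therefore
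\[
\mE|D-1-\mathcal M|=\mE\big|(D-1-\log D)-Q/2\big|\leq\mE Q.
\]
The density of $\hat\bP$ on $\mathcal F_{\zeta\wedge T}$ is $\mE_\bxi D$. By the stochastic Fubini theorem and the Burkholder--Davis--Gundy (BDG) inequality,
\begin{equation}\label{stop}
\mE|\mE_\bxi D-1|\leq\mE Q+\mE|\mE_\bxi\mathcal M|\leq C\mathcal E.
\end{equation}
For any event $A$ in path space, $A\cap\{\zeta>T\}\in\mathcal F_{\zeta\wedge T}$. Hence
\begin{equation}\label{unstop}
\bP(A)-\hat\bP(A)\leq\bP(\zeta\leq T)+(\bP-\hat\bP)(A\cap\{\zeta>T\}),
\end{equation}
and the first claim follows from \eqref{stop}. In particular $\hat\bP(\zeta\leq T)\leq C\mathcal E$. Finally, $D\leq2+2(D-1-\log D)$ gives
\[
\mE G(\bxi,\hat X_T)\leq\hat\bP(\zeta\leq T)+\mE[DG(\bxi,X_T)\1_{\zeta>T}]
\leq C\mathcal E+2\mE G(\bxi,X_T)+\mE Q.\qedhere
\]
\end{proof}

For square integrable weights, self-normalized importance sampling has bias and mean square error of order $1/N$ \cite{APSS}. We need a version in which part of the weight is only integrable. Splitting off large weights is a standard device; see \cite{CD}.

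\begin{lemma}\label{LeS}
Let $Z,Z_1,\dots,Z_N$ be i.i.d.\ in $\mR^d$. Let $w=w_1+w_2$, where $w_1,w_2\geq0$ vanish outside $B_K$ and $\mE w(Z)=1$. Put $m=\mE[w(Z)Z]$ and $\hat m=\sum_iw(Z_i)Z_i/\sum_iw(Z_i)$, with $\hat m=x$ if the denominator vanishes. Set
\[
R_1=\frac{\mE w_1^2(Z)}N,\quad R_2=\mE w_2(Z),\quad
\Sigma=\mE\Big[\Big(\frac{w_1^2(Z)}N+w_2(Z)\Big)|Z-m|^2\Big].
\]
If $R_1<\infty$ and $R_2\leq1/4$, then, with an absolute constant $C$,
\begin{align*}
\mE|\hat m-m|^2&\leq C\Sigma+C(K+|x|)^2\e^{-1/(32R_1)},\\
|\mE\hat m-m|&\leq C\sqrt{(R_1+R_2)\Sigma}+C(K+|x|)\e^{-1/(32R_1)}.
\end{align*}
\end{lemma}

\begin{proof}
Let $S_j=\frac1N\sum_iw_j(Z_i)$ and $V_j=\frac1N\sum_iw_j(Z_i)(Z_i-m)$. Put $S=S_1+S_2$, $V=V_1+V_2$ and $\tilde S=S\vee\frac12$. From $\e^{-y}\leq1-y+y^2/2$ for $y\geq0$ and $\mE S_1\geq3/4$, we get
\[
\mP(S_1<\tfrac12)\leq\inf_{s>0}\e^{s/2}\mE\e^{-sS_1}
\leq\inf_{s>0}\e^{-s/4+s^2R_1/2}=\e^{-1/(32R_1)}.
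\]
Outside this event $\hat m-m=V/\tilde S$. On it, both sides are bounded by $2K+|x|$. So it suffices to estimate $V/\tilde S$.

Since $\mE V=0$, we have $|\mE V_1|^2=|\mE V_2|^2\leq R_2\,\mE[w_2(Z)|Z-m|^2]$. Adding the variance gives $\mE|V_1|^2\leq\Sigma$. The Cauchy--Schwarz inequality also gives $\mE|V_2|\leq\sqrt{R_2\Sigma}$ and
\[
\frac{|V_2|^2}{\tilde S^2}\leq\frac{S_2}{\tilde S^2}\cdot\frac1N\sum_iw_2(Z_i)|Z_i-m|^2
\leq\frac2N\sum_iw_2(Z_i)|Z_i-m|^2.
\]
Hence $\mE|V/\tilde S|^2\leq12\Sigma$.

For the bias, note that $|\tilde S^{-1}-1|\leq\min\{1,2|S-1|\}$ and
\[
\min\{1,|S-1|\}^2\leq2|S_1-\mE S_1|^2+2(S_2+R_2).
\]
Thus $\mE|\tilde S^{-1}-1|^2\leq16(R_1+R_2)$. Using $\mE V=0$ once more,
\[
|\mE[V/\tilde S]|\leq\mE\big[|V_1||\tilde S^{-1}-1|\big]+\mE|V_2|\leq5\sqrt{(R_1+R_2)\Sigma}.\qedhere
\]
\end{proof}

\section{Convergence rate before the terminal time}\label{S3}

This section proves \eqref{new}. Fix $T\in[0,1)$ and put $L=\log(\e/\sigma_T)$. Define
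\[
\rho_t(x,z)=1+\frac{|x-z|^2}{a_t^2},\qquad \chi(x)=\e^{-\sqrt{1+|x|^2}},
\]
\[
M_t(x)=\int\rho_t(x,z)\pi_{t,x}(z)\dif z,\qquad
\cV_t(x)=\int|z-m_t(x)|^2\pi_{t,x}(z)\dif z.
\]
We often omit the arguments $t,x,z$. Differentiation gives the classical identities
\begin{equation}\label{Tw}
\nabla\log\phi=\frac{tm-x}{a^2},\qquad \dv m=\frac{t\cV}{a^2}.
\end{equation}

\begin{lemma}\label{LeK}
For a positive function $g$, write $\mathcal Dg=|\partial_t\log g|+|\nabla\log g|^2+|\Delta\log g|$. For $t<1$, $x\in\mR^d$ and $|z|\leq K$,
\begin{gather}
c\rho\leq1+\frac{|x-tz|^2}{a^2}\leq C\rho,\qquad
c(1+|x|^2)\leq\rho\leq\frac{C(1+|x|^2)}\sigma,\label{K1}\\
k/q\leq C\e^{-c\rho}\leq C\chi(x)/\rho,\label{K2}\\
\mathcal Dk+\mathcal Dq\leq C\rho/\sigma,\qquad \mathcal D\phi+|b|^2\leq CM/\sigma.\label{K3}
\end{gather}
\end{lemma}

\begin{proof}
We have $c\sigma\leq a^2\leq C\sigma$, $|\partial_t(a^2)|\leq C$ and $\big||x-tz|-|x-z|\big|\leq K\sigma\leq Ca$. These facts give \eqref{K1} and, because $\lambda>1$, the first inequality in \eqref{K2}. The second follows from $|x|\leq C\sqrt\rho$. The bounds for $\mathcal Dk$ and $\mathcal Dq$ follow by differentiating the kernels.

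Next, $\partial_t\log\phi$ and $\nabla\log\phi$ are the $\pi$-averages of $\partial_t\log k$ and $\nabla\log k$. Also $\Delta\log\phi$ is the $\pi$-average of $\Delta\log k+|\nabla\log k-\nabla\log\phi|^2$. This bounds $\mathcal D\phi$. Finally, $|m-x|^2\leq a^2M$ bounds $b$.
\end{proof}

The variance $\cV$ can be much larger than $a^2$, and $\phi$ can be exponentially small in $1/\sigma$. The next lemma shows that both are rare, uniformly in $f$ and $T$.

\begin{lemma}\label{LeW}
For $t<1$ and $y>0$,
\[
\int\chi\cV_t\,\dif x\leq Ca_t^2,\qquad
\mP\Big(\sup_{s\leq T}\frac{\chi(X_s)}{\phi_s(X_s)}\geq y\Big)\leq\frac Cy.
\]
\end{lemma}

\begin{proof}
For $t\leq1/2$, the first bound follows from $\cV\leq K^2$. For $t\geq1/2$, it follows from \eqref{Tw} and
\[
\int\chi\dv m\,\dif x=-\int\nabla\chi\cdot m\,\dif x\leq K\int\chi\,\dif x.
\]
For the second bound, \eqref{Tw} gives
\[
\tilde b:=b-\eps\nabla\log\phi=\frac{\gamma m+(\eps-\gamma)x}{\ell},
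\]
which has no singularity at $t=1$. The Fokker--Planck equation of \eqref{SDE} can be written as $\partial_t\phi+\frac\eps2\Delta\phi+\dv(\tilde b\phi)=0$. By the product rule,
\[
\phi\,\cL(\chi/\phi)=\tfrac\eps2\Delta\chi+\dv(\tilde b\chi).
\]
The right side is at most $C\chi(1+|x|+\cV/a^2)$ in absolute value. By the first bound, $\mE|\cL(\chi/\phi)(s,X_s)|\leq C$ for all $s<1$. Also $\mE[(\chi/\phi_0)(X_0)]=\int\chi$. Apply It\^o's formula to the nonnegative process $(\chi/\phi_s)(X_s)$, stopped when it is first at least $y$. Localization and Fatou's lemma give the claim.
\end{proof}

Now split $f=f_1+f_2$, with $f_1,f_2\geq0$ and $f_1\in L^2$, and put
\[
r_1=\frac{k^2f_1^2(z)}{Nq\phi^2},\quad r_2=\frac{kf_2(z)}\phi,\quad
R^{(j)}=\int r_j\,\dif z,\quad \Gamma^{(j)}=\int r_j(\rho+M)\dif z.
\]
Let $R=R^{(1)}+R^{(2)}$ and $\Gamma=\Gamma^{(1)}+\Gamma^{(2)}$, so that $R\leq RM\leq\Gamma$. The error will be controlled by
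\[
J:=\mE\Gamma_0(X_0)+\int_0^T\mE\Gamma_t(X_t)\frac{\dif t}{\sigma_t}.
\]

\begin{lemma}\label{LeM}
The variable $R^*:=\sup_{t\leq T}R_t(X_t)$ satisfies $\mE R^*\leq CJ$.
\end{lemma}

\begin{proof}
We may assume $J<\infty$. For fixed $z$, each $r_j$ is a constant times a product of powers of $k$, $q$ and $\phi$. So \eqref{K3} gives
\[
|\cL r_j|\leq Cr_j(\rho+M)/\sigma,\qquad |\nabla r_j|\leq Cr_j\sqrt{(\rho+M)/\sigma}.
\]
Since $f_1^2+f_2$ is integrable with bounded support, we may differentiate under the integral in $z$. This yields $|\cL R|\leq C\Gamma/\sigma$ and, by the Cauchy--Schwarz inequality, $|\nabla R|^2\leq CR\Gamma/\sigma$.

Let $R^*_n$ be the supremum of $R_t(X_t)$ up to the earlier of $T$ and the exit time of $X$ from $B_n$. It is integrable. By It\^o's formula and the BDG inequality,
\[
\mE R_n^*\leq CJ+C\,\mE\Big(R^*_n\int_0^T\Gamma_t(X_t)\frac{\dif t}{\sigma_t}\Big)^{1/2}
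\leq CJ+C\sqrt{J\,\mE R^*_n}.
\]
Hence $\mE R^*_n\leq CJ$, and we let $n\to\infty$.
\end{proof}

\begin{lemma}\label{LeJ}
{\rm(i)} If $f_1\leq h$ almost everywhere and $\delta=\int f_2$, then
\[
J\leq C\frac{hL}N+C\min\Big\{\frac\delta{\sigma_T},\ \delta L+\delta\log\frac1\delta\Big\}.
\]
{\rm(ii)} If $f_1=f$, then $J\leq C\e^{C/\sigma_T}\|f\|_2^2/N$.
\end{lemma}

\begin{proof}
(i) From \eqref{K2} and $f_1^2\leq hf$,
\begin{equation}\label{r1}
\phi\,r_1\leq\frac{Ch}N\,\frac{\chi(x)}{\rho}\,\pi_{t,x}(z).
\end{equation}
For every $z$,
\[
M=1+\frac{|x-m|^2+\cV}{a^2}\leq2\rho+\frac{2|z-m|^2+\cV}{a^2}.
\]
As $\rho\geq1$, this gives $\int(M/\rho)\pi\,\dif z\leq2+3\cV/a^2$. By Lemma \ref{LeW},
\begin{equation}\label{G1}
\mE\Gamma^{(1)}_t(X_t)\leq\frac{Ch}N\int\chi\,(1+\cV/a^2)\dif x\leq\frac{Ch}N.
\end{equation}

For $\Gamma^{(2)}$ we may assume $\delta>0$. Let $\psi_t(x)=\int k_t(x,z)f_2(z)\dif z$, which has mass $\delta$. By \eqref{K1},
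\begin{equation}\label{G2}
\mE\Gamma^{(2)}_t(X_t)\leq C\delta+\int\psi M\,\dif x\leq C\delta/\sigma_t.
\end{equation}
Together with \eqref{G1}, this proves the bound with $\delta/\sigma_T$.

For the other bound, put $I_t=\int\psi|\nabla\log(\psi/\phi)|^2\dif x$. The integrations by parts below are justified because $\psi$ and $\phi$ have Gaussian tails and their logarithmic derivatives grow polynomially. Since $a^2\Delta k/k=|x-tz|^2/a^2-d$, \eqref{K1} gives $M\leq C(1+d+a^2\Delta\phi/\phi)$. Moreover,
\[
\int\psi\frac{\Delta\phi}\phi\dif x
=I_t-\int\psi\,\nabla\log\frac\psi\phi\cdot\nabla\log\psi\,\dif x
\leq2I_t+\int\frac{|\nabla\psi|^2}\psi\dif x\leq2I_t+\frac{d\delta}{a^2}.
\]
So the first inequality in \eqref{G2} yields
\begin{equation}\label{G3}
\mE\Gamma_t^{(2)}(X_t)\leq C\delta+C\sigma_tI_t.
\end{equation}
For $0<t<1$ the kernel $k$, and hence both $\phi$ and $\psi$, solve the linear equation
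\[
\partial_tg=-t^{-1}\dv(xg)-\big(\tfrac\eps2+\tfrac{\gamma\sigma_t}t\big)\Delta g.
\]
Integration by parts gives de Bruijn's identity
\[
\frac{\dif}{\dif t}\int\psi\log\frac\psi\phi\,\dif x=\big(\tfrac\eps2+\tfrac{\gamma\sigma_t}t\big)I_t.
\]
The integral on the left lies in $[\delta\log\delta,0]$, by Jensen's inequality and $\psi\leq\phi$. Therefore $\int_0^1I_t\dif t\leq\frac2\eps\delta\log\frac1\delta$. Now divide \eqref{G1} and \eqref{G3} by $\sigma_t$ and integrate, using \eqref{G1} and \eqref{G2} for the term $\mE\Gamma_0(X_0)$.

(ii) For $z,z'\in B_K$ we have $k(x,z)/k(x,z')\leq\e^{C(1+|x|)/\sigma}$, so $k/\phi$ obeys the same bound. By \eqref{K2}, $k/q\leq C\e^{(C-c|x|^2)/\sigma}$. With \eqref{K1},
\[
\phi\,r_1(\rho+M)\leq\frac{Cf^2(z)}N\cdot\frac{1+|x|^2}\sigma\,\e^{(C+C|x|-c|x|^2)/\sigma}.
\]
Integrating in $z$ and $x$ gives $\mE\Gamma_t(X_t)\leq C\e^{C/\sigma_t}\|f\|_2^2/N$, which suffices.
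\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{Th1}
Let $d\geq1$, $\eps,\gamma>0$ and $\lambda>1$. Let $f$ be any probability density that vanishes outside $B_K$. For $N\in\mN$ and $T\in[0,1)$, let $\mathcal B_T$ be the smallest of
\[
\omega_N\min\Big\{\frac1{\sigma_T},\ \log\frac{\e N}{\sigma_T}\Big\},\qquad
\frac{\|f\|_\infty}N\log\frac\e{\sigma_T},\qquad
\frac{\|f\|_2^2}N\e^{C/\sigma_T},
\]
where $C=C(d,K,\eps,\gamma,\lambda)$ is large enough. Then
\[
\|\mu^N_T-\mu_T\|_\TV\leq\|\bP^N_T-\bP_T\|_\TV\leq C\mathcal B_T.
\]
Moreover, for every Borel function $G$ with values in $[0,1]$,
\begin{equation}\label{quench}
\mE G(\bxi,X^N_T)\leq2\mE G(\bxi,X_T)+C\mathcal B_T.
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma \ref{LeG} with $u=b^N-b$ and
\[
\zeta=\inf\big\{t\leq T:\ R^{(1)}_t(X_t)\geq1/(64L)\ \text{ or }\ R^{(2)}_t(X_t)\geq1/4\big\}.
\]
It suffices to show $\mathcal E\leq C\mathcal B_T$.

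Fix $t\leq T$ and $x$ with $R^{(1)}<1/(64L)$ and $R^{(2)}<1/4$. Use Lemma \ref{LeS} with $Z\sim q_t(x,\cdot)$ and $w_j=kf_j/(q\phi)$. Then $R_j=R^{(j)}$. Also $\Sigma\leq2a^2\Gamma$, because $|z-m|^2\leq2a^2(\rho+M)$. For the exponential terms, we have $(K+|x|)^2\leq CM$ by \eqref{K1}, and
\[
\e^{-1/(32R^{(1)})}\leq64R^{(1)}\e^{-1/(64R^{(1)})}\leq64R\,\e^{-L}\leq64R\,\sigma_t.
\]
Since $RM\leq\Gamma$ and $u=(m^N-m)/\sigma$, we conclude that
\[
\mE_\bxi|u|^2\leq C\Gamma/\sigma,\qquad |\mE_\bxi u|^2\leq CR\Gamma/\sigma.
\]
Thus the second term of $\mathcal E$ is at most $CJ$. By Lemma \ref{LeM}, the third is at most $C\sqrt{J\,\mE R^*}\leq CJ$, and $\mP(R^*\geq1/4)\leq CJ$. Hence
\begin{equation}\label{master}
\mathcal E\leq CJ+\mP\Big(\sup_{t\leq T}R^{(1)}_t(X_t)\geq\frac1{64L}\Big).
\end{equation}
By Lemma \ref{LeM}, the last probability is at most $CLJ$. Taking $f_1=f$ and using Lemma \ref{LeJ}(ii) gives the third bound.

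If $f_1\leq h$, then $R^{(1)}\leq Ch\chi/(N\phi)$ by \eqref{r1}. In that case Lemma \ref{LeW} bounds the probability in \eqref{master} by $ChL/N$. So $\mathcal E$ obeys the same bound as $J$ in Lemma \ref{LeJ}(i). The choice $f_1=f$, $h=\|f\|_\infty$ gives the second bound.

For the first bound, take $h=N\omega_N$ and $f_1=f\wedge h$. The set $\{f>h\}$ has volume at most $1/N$, since otherwise a subset of volume $1/N$ would have mass greater than $\omega_N$. Thus $\delta\leq\omega_N$. By \eqref{om},
\[
\delta\log(1/\delta)\leq\omega_N\log(\e/\omega_N)\leq C\omega_N\log(\e N).
\]
As $L\leq1/\sigma_T$, the first bound follows.
\end{proof}

\section{Convergence rate at the terminal time}\label{S4}

Since Theorem \ref{Th1} loses only a logarithm, we can use it when $\sigma_T$ is a negative power of $N$. Put $\bar\xi=1+\max_i|\xi_i|$. Bounding the maximum by a sum gives $\mE\bar\xi^3\leq CN$, and so $\mE\bar\xi\leq C\sqrt N$.

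\begin{theorem}\label{Th2}
For every density $f$ that vanishes outside $B_K$, every $N\in\mN$ and every $r\in(0,1]$, there is a coupling of $X^N_1$ and $\eta\sim\mu$ such that
\[
\mP(|X^N_1-\eta|>r)\leq C\omega_N\log(\e N/r).
\]
In particular, $d_{\rm LP}(\mu^N_1,\mu)\leq C\omega_N\log(\e N)$.
\end{theorem}

\begin{proof}
Choose $T$ with $\sigma_T=r^2N^{-3}$. By \eqref{bN},
\[
\mE|X^N_1-X^N_T|\leq C\sqrt{\sigma_T}\,\mE\bar\xi\leq Cr/N.
\]
The measure $\mu_T$ is the law of $\eta_T=T\eta+a_TZ$, where $Z$ is an independent standard Gaussian vector. Also $\mE|\eta_T-\eta|\leq Cr/N$. Glue these two pairs along a maximal coupling of $X^N_T$ and $\eta_T$. Markov's inequality gives
\[
\mP(|X^N_1-\eta|>r)\leq\|\mu^N_T-\mu_T\|_\TV+C/N.
\]
Now use Theorem \ref{Th1} and \eqref{om}. For the last claim take $r=1/N$.
\end{proof}

Total variation needs a further argument, because the drift $b^N$ remains of order $\sigma_t^{-1/2}$ near $t=1$. We show that, under \eqref{reg}, it is nearly constant in space there and so acts as a translation.

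\begin{lemma}\label{LeR}
Under \eqref{reg}, for $t\in[1/2,1)$,
\[
\|\mu_t-\mu\|_\TV+\sqrt{\sigma_t}\,\mE|b_t(X_t)|\leq C\Lambda\sigma_t^{\kappa/2}.
\]
\end{lemma}

\begin{proof}
Conditioning on $\eta$ shows that the laws of $t\eta+a_tZ$ and $\eta+a_tZ$ are within $K\sigma_t/a_t\leq C\sqrt{\sigma_t}$. Conditioning on $Z$ shows that the latter is within $\Lambda\mE|a_tZ|^\kappa$ of $\mu$.

By \eqref{Tw}, $b_t(x)=(x+\ell_t\nabla\log\phi_t(x))/t$. Let $g$ be the density of $a_tZ$ and $\tilde f$ that of $t\eta$. Then
\[
\nabla\phi_t=\int\big(\tilde f(\cdot-y)-\tilde f\big)\nabla g(y)\dif y,
\]
so $\mE|\nabla\log\phi_t(X_t)|=\|\nabla\phi_t\|_1\leq C\Lambda a_t^{\kappa-1}$. Since $\mE|X_t|\leq C$, the lemma follows.
\end{proof}

For the rest of this section, define $T\in[3/4,1)$ and $\mathfrak e_N$ by
\begin{equation}\label{T}
\Lambda\sigma_T^{\kappa/2}=\tfrac12N^{-5},\qquad \mathfrak e_N=\omega_N\log(\e N\Lambda).
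\end{equation}
Then $\mathcal B_T+1/N\leq C_\kappa\mathfrak e_N$. For $t\in[T,1]$ put
\[
v=\frac{\sum_i\xi_i\e^{-(\lambda-1)|\xi_i|^2/2}}{\sum_i\e^{-(\lambda-1)|\xi_i|^2/2}},\qquad
S_t=-v\int_T^t\tau_s\dif s+\sqrt\eps(W_t-W_T).
\]

\begin{lemma}\label{LeF}
Under \eqref{reg}, the laws of $(X^N_t)_{t\in[T,1]}$ and $(X^N_T+S_t)_{t\in[T,1]}$ are within $C_\kappa\mathfrak e_N$ in total variation.
\end{lemma}

\begin{proof}
For fixed $\bxi$, let $G(\bxi,x)$ be the total variation distance between the law of $x+S$ and that of the solution of \eqref{SDEN} started from $x$ at time $T$. By the Markov property it suffices to bound $\mE G(\bxi,X^N_T)$. In view of \eqref{quench} and Lemma \ref{LeR}, we only need
\begin{equation}\label{goal}
\mE G(\bxi,\eta)\leq C_\kappa/N,
\end{equation}
where $\eta$ is independent of $(\bxi,W)$.

For a path $y$ put $Q(y)=\eps^{-1}\int_T^1|b^N_t(y_t)+\tau_tv|^2\dif t$. On $[T,T']$ with $T'<1$, stop both processes when the running integral reaches $N^{-2}$. By Girsanov's theorem the stopped laws have relative entropy at most $N^{-2}/2$. Use Pinsker's inequality, argue as in \eqref{unstop}, and let $T'\uparrow1$. Since the paths are continuous at $1$, this gives
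\[
G(\bxi,x)\leq1/N+\mP\big(Q(x+S)\geq N^{-2}\,\big|\,\bxi\big).
\]
Given $(\bxi,W)$, the laws of $\eta$ and $\eta-S_1$ are within $\Lambda|S_1|^\kappa$. Thus, with $Y_t=\eta+S_t-S_1$,
\begin{equation}\label{Gb}
\mE G(\bxi,\eta)\leq1/N+\Lambda\mE|S_1|^\kappa+N^2\mE Q(Y).
\end{equation}
We have $\mE[|S_1-S_t|\,|\,\bxi]\leq C\sqrt{\sigma_t}\,\bar\xi$. By \eqref{T}, the second term in \eqref{Gb} is at most $C/N$.

For the third term, fix $t\in[T,1)$. Let $Z_i=Y_t-\sqrt\lambda a_t\xi_i$ and
\[
\vartheta=\sqrt{\sigma_t}\,\bar\xi+\sum_i\Big|\frac{f(Z_i)}{f(\eta)}-1\Big|.
\]
The difference $Z_i-\eta$ is a function of $(\bxi,W)$. Integrating first over $\eta$ and using \eqref{reg}, we get $\mE[\vartheta\,|\,\bxi]\leq CN\Lambda\sigma_t^{\kappa/2}\bar\xi$.

Suppose that $\vartheta\leq c$, with $c$ small. Then every $f(Z_i)$ is positive, so $|Z_i|\leq K$, and \eqref{H} gives
\[
\cH_t(Y_t,\xi_i)=f(\eta)\e^{-(\lambda-1)|\xi_i|^2/2}(1+O(\vartheta))
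\]
uniformly in $i$. In this case $|b^N_t(Y_t)+\tau_tv|\leq C\tau_t\bar\xi\vartheta$. In every case the left side is at most $2\tau_t\bar\xi$. Hence
\[
|b^N_t(Y_t)+\tau_tv|^2\leq C\bar\xi^2\vartheta/\sigma_t,
\]
and therefore
\[
\mE Q(Y)\leq CN\Lambda\,\mE\bar\xi^3\int_T^1\sigma_t^{\kappa/2-1}\dif t
\leq C_\kappa N^2\Lambda\sigma_T^{\kappa/2}\leq C_\kappa N^{-3}.
\]
Inserting this in \eqref{Gb} proves \eqref{goal}.
\end{proof}

\begin{theorem}\label{Th3}
Let $f$ vanish outside $B_K$ and satisfy \eqref{reg}. For all $N\in\mN$ and $p\in(1,\infty]$,
\[
\sup_{t\in[0,1]}\|\mu^N_t-\mu_t\|_\TV\leq C_\kappa\,\omega_N\log(\e N\Lambda)
\leq C_\kappa\|f\|_p\frac{\log(\e N\Lambda)}{N^{1-1/p}}.
\]
\end{theorem}

\begin{proof}
Define $T'$ by $\sigma_{T'}=\sigma_T/(2N^3)$. For $t\leq T'$ the claim follows from Theorem \ref{Th1}.

Let $t\in[T',1]$. Given $(\bxi,X^N_T)$, the vectors $S_t$ and $S_{T'}$ are Gaussian. Their covariances are scalar, at least $\eps\sigma_T/2$, and have ratio at most $1+N^{-3}$. Their means differ by at most $C\bar\xi\sqrt{\sigma_{T'}}$. So the laws of $X^N_T+S_t$ and $X^N_T+S_{T'}$ are within $CN^{-3/2}\mE\bar\xi\leq C/N$. By Lemma \ref{LeF},
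\[
\|\mu^N_t-\mu^N_{T'}\|_\TV\leq C_\kappa\mathfrak e_N.
\]
Also $\|\mu_t-\mu_{T'}\|_\TV\leq C/N$ by Lemma \ref{LeR}. The triangle inequality and \eqref{om} finish the proof.
\end{proof}

\section{Optimality of the rates}\label{S5}

We first show that the sampler can miss a set of volume of order $1/N$, whatever its mass. Thus $\omega_N$ is the right quantity in Section \ref{S4}.

\begin{theorem}\label{Th4}
There is $N_0=N_0(d,K,\eps,\gamma,\lambda)$ with the following property. For $N\geq N_0$ and $\delta\in[1/N,1)$, there is a density $f$ that vanishes outside $B_K$, satisfies \eqref{reg} with $\kappa=1$ and $\Lambda=N^{24}$, and obeys
\[
\omega_N\leq C\delta,\qquad \|f\|_p\leq C(1+\delta N^{1-1/p})\quad(1\leq p\leq\infty),
\]
for which $d_{\rm LP}(\mu^N_1,\mu)\geq\min\{\delta/2,K/8\}$ and
\[
\|\mu^N_t-\mu_t\|_\TV\geq\delta/2\qquad\text{whenever }0\leq\sigma_t\leq c/\log N.
\]
\end{theorem}

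\begin{proof}
Fix an axis-parallel cube $D\subset\{5K/8<|x|<K\}$ and a constant $c_0\in(0,1)$, to be chosen below. Let $n=N^{22}$. Let $E$ be the set of $x$ for which the fractional part of $nx_1$ is less than $c_0/N$. Put $A=D\cap E$ and
\[
f=(1-\delta)\frac{\1_{B_{K/4}}}{|B_{K/4}|}+\delta\frac{\1_A}{|A|}.
\]
The set $A$ is a union of $O(n)$ boxes, and $|A|\sim c_0|D|/N$. The stated properties of $f$ follow for large $N$.

Put $\varrho=\sqrt{2\log N}$ and $T=1-1/N$, and fix $1<\lambda_1<\lambda_2<\lambda$. Define
\[
G_t=\sigma_t\Big(X_0+\sqrt\eps\int_0^t\frac{\dif W_s}{\sigma_s}\Big),\qquad
H_t=\sum_i\1_E(X^N_t-\sqrt\lambda a_t\xi_i),
\]
and $F_t=\int_0^t(H_s-c_0)\sigma_s^{-3/2}\dif s$. It\^o's formula for $X^N_t/\sigma_t$ gives
\begin{equation}\label{voc}
X^N_t=G_t+\sigma_t\int_0^t\frac{m^N_s(X^N_s)}{\sigma_s^2}\dif s.
\end{equation}

\emph{Step 1.} We show that the following hold with probability $1-o(1/N)$, uniformly in $\delta$.
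\begin{itemize}
\item[(a)] $\max_i|\xi_i|\leq2\varrho$. Moreover, whenever $t<1$ and $|x|\leq K/4+\sqrt{\lambda_2}\varrho a_t$, some point $x-\sqrt\lambda a_t\xi_i$ lies in $B_{K/4}$.
\item[(b)] $|G_t|\leq\sqrt{\lambda_1}\varrho a_t$ for $t\leq T$, and $\sqrt\eps|W_t-W_T|\leq K/8$ for $t\in[T,1]$.
\item[(c)] $|F_t|\leq c_0$ for $t\leq T$.
\end{itemize}

The first part of (a) fails with probability at most $N^{-3+o(1)}$. For the second, let $r_0=\inf_tK/(4\sqrt\lambda a_t)>0$. The set $\{y:x-\sqrt\lambda a_ty\in B_{K/4}\}$ contains a ball of radius $r_0$ whose center has norm at most $\sqrt{\lambda_2/\lambda}\,\varrho+r_0$. That ball contains a cell of a fixed fine grid. Only $O(\varrho^d)$ cells can occur, and each has Gaussian mass at least $N^{-\lambda_2/\lambda-o(1)}$. So all of them contain some $\xi_i$, except with probability $C\varrho^d\exp(-N^{1-\lambda_2/\lambda-o(1)})$.

For (b), we can write $G_t/a_t=B(u)/\sqrt u$, where $B$ is a standard Brownian motion and $u=\ell_t/\sigma_t\in[\gamma,CN]$. Cover this range by $O(\log N)$ intervals $[u,\sqrt{\lambda_1}u]$. By L\'evy's maximal inequality, the bound fails on a given interval with probability at most
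\[
2\mP\big(|B(1)|^2>\sqrt{\lambda_1}\varrho^2\big)=N^{-\sqrt{\lambda_1}+o(1)}.
\]
The second part of (b) fails with probability at most $C\e^{-cN}$.

For (c), condition on a value of $\bxi$ satisfying (a). Then $|b^N|\leq N$ on $[0,T]$ for large $N$. Let $s\in[1/n,T]$. By Girsanov's theorem and Pinsker's inequality, the law of $X^N_s$ given $\mathcal F_{s-1/n}$ is within $CNn^{-1/2}$ of a Gaussian law with covariance $(\eps/n)I_d$. Under such a Gaussian law, the fractional part of $nx_1$ is within $Cn^{-1/2}$ of uniform. Hence
\[
|\mE[H_s-c_0\,|\,\mathcal F_{s-1/n}]|\leq CN^2n^{-1/2}.
\]
Expand $F_t^2$ as a double integral and treat separately the pairs of times less than $1/n$ apart. Since $|H_s-c_0|\leq N$ and $\sigma_s\geq1/N$,
\[
\mE F_t^2\leq CN^3(N^3n^{-1/2}+N^2n^{-1})\leq CN^{-5}.
\]
The path $F$ is $N^{5/2}$-Lipschitz. Chebyshev's inequality on a grid of mesh $N^{-3}$ shows that (c) fails with probability $O(N^{-2})$.

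\emph{Step 2.} Assume (a)--(c). We claim that
\begin{equation}\label{trap}
|X^N_t|<K/4+\sqrt{\lambda_2}\varrho a_t,\qquad t\leq T.
\end{equation}
Otherwise, let $t$ be the first time at which this fails, and let $s<t$. By (a), some sample point at time $s$ lies in $B_{K/4}$. If $H_s=0$, every point of positive weight lies in $B_{K/4}$, and so does $m^N_s(X^N_s)$. In all cases $|m^N_s(X^N_s)|\leq|X^N_s|+2\sqrt\lambda\varrho a_s$. Therefore
\[
|m^N_s(X^N_s)|\leq K/4+C\varrho\sqrt{\sigma_s}\,H_s.
\]
By (c), $\int_0^tH_s\sigma_s^{-3/2}\dif s\leq2c_0\sigma_t^{-1/2}$. Also $\sigma_t\int_0^t\sigma_s^{-2}\dif s\leq1$. So \eqref{voc} and (b) give
\[
|X^N_t|\leq K/4+(\sqrt{\lambda_1}+C_1c_0)\varrho a_t,
\]
where $C_1$ does not depend on $c_0$. Choosing $c_0<(\sqrt{\lambda_2}-\sqrt{\lambda_1})/C_1$ gives a contradiction and proves \eqref{trap}.

\emph{Step 3.} After time $T$, the process moves by at most $C\varrho N^{-1/2}+K/8$, by \eqref{bN}, (a) and (b). With \eqref{trap}, this shows that, for a small $c$ and all $t$ with $\sigma_t\leq c/\log N$,
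\[
\mu^N_t(|x|>K/2)=o(1/N).
\]
On the other hand $\mu(|x|>5K/8)=\delta$. Since $\mu_t$ is the law of $t\eta+a_tZ$, we get $\mu_t(|x|>K/2)\geq(1-o(1))\delta$ for these $t$. Both lower bounds follow.
\end{proof}

\begin{remark}\rm
Take $\delta=N^{-(1-1/p)}$. Then $\|f\|_p\leq C$ and the terminal error is at least $cN^{-(1-1/p)}$. So Theorems \ref{Th2} and \ref{Th3} are sharp up to the factor $\log N$, for every $p\in(1,\infty]$.

Next let $\sigma_t$ be small, and take $N=\lfloor\e^{c/\sigma_t}\rfloor$ and $\delta=N^{-1/2}$. Then
\[
\|\mu^N_t-\mu_t\|_\TV\geq c'\e^{c/(2\sigma_t)}\|f\|_2^2/N.
\]
Thus, for $f\in L^2$, an exponential factor is necessary at the rate $1/N$, although by Theorem \ref{Th1} it is unnecessary at the rate $N^{-1/2}$.
\end{remark}

The logarithm in Theorem \ref{Th1} also has a concrete source: a long stretch of the path reveals the random vector $v$.

\begin{theorem}\label{Th5}
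Let $f$ be bounded, vanish outside $B_K$ and satisfy \eqref{reg}. There are $c_f,C_f>0$ such that, whenever $N\geq C_f$ and $0<\sigma_t\leq N^{-C_f}$,
\[
c_f\min\Big\{1,\frac{\log(1/\sigma_t)}N\Big\}\leq\|\bP^N_t-\bP_t\|_\TV
\leq C_f\min\Big\{1,\frac{\log(1/\sigma_t)}N\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bound is in Theorem \ref{Th1}. In this proof constants may depend on $f$. Take $T$ from \eqref{T}, so that $\log(1/\sigma_T)\leq C\log N$ and $\mathfrak e_N\leq CN^{-1}\log N$. For $t>T$ put $V=\int_T^t\tau_s^2\dif s$, which is comparable to $\log(\sigma_T/\sigma_t)$.

Suppose first that $1\leq V\leq\eps N$. For a path $y$ with first coordinate $y^1$, let
\[
\Theta(y)=(\eps V)^{-1/2}\int_T^t\tau_s\,\dif y^1_s,
\]
defined by integration by parts. The variable $g=\Theta(\sqrt\eps W)$ is standard normal and independent of $\bxi$. By Lemma \ref{LeR},
\[
\mE|\Theta(X)-g|\leq C\int_T^1\sigma_s^{\kappa/2-1}\dif s\leq C/N.
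\]
Thus $\mE\cos\Theta(X)\geq\e^{-1/2}-C/N$. On the other hand, $\Theta(X^N_T+S)=g-v^1\sqrt{V/\eps}$. By Lemma \ref{LeF},
\[
\mE\cos\Theta(X^N)\leq\e^{-1/2}\,\mE\cos\big(v^1\sqrt{V/\eps}\big)+CN^{-1}\log N.
\]
By the central limit theorem and the law of large numbers, $\sqrt Nv^1$ converges to a nondegenerate Gaussian law. So $\mP(1\leq\sqrt N|v^1|\leq2)\geq c$ for large $N$. On this event, $1-\cos(v^1\sqrt{V/\eps})\geq cV/N$. Therefore
\[
\|\bP^N_t-\bP_t\|_\TV\geq\big(c\min\{V,\eps N\}-C\log N\big)/N.
\]
The left side is nondecreasing in $t$, so this also holds when $V>\eps N$. If $C_f$ is large and $\sigma_t\leq N^{-C_f}$, then $V\geq c\log(1/\sigma_t)$ and the term $C\log N$ is absorbed.
\end{proof}

\section{Application to zero-order optimization}\label{S6}

The concentration estimates in \cite[Section 2]{Z1} concern exact Gibbs samples. Theorem \ref{Th2} gives such an estimate for the output of the Monte Carlo equation itself.

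\begin{corollary}\label{Co}
Let $U:\mR^d\to[0,\infty]$ be Borel, with $U=\infty$ outside $B_K$ and $U(x_*)<\infty$. Suppose that, for some $\alpha,\kappa_0,\kappa_1,r_*>0$,
\begin{align*}
U(x)-U(x_*)&\geq\kappa_0|x-x_*|^\alpha\quad\text{for all }x,\\
U(x)-U(x_*)&\leq\kappa_1|x-x_*|^\alpha\quad\text{for }|x-x_*|\leq r_*.
\end{align*}
Run \eqref{SDEN} with $f\propto\e^{-\theta U}$, where $\theta\geq1$. Then, for all $y>0$ and $N\in\mN$,
\[
\mP\big(|X^N_1-x_*|>(1+y)\theta^{-1/\alpha}\big)
\leq C'\Big(\e^{-\kappa_0y^\alpha/2}+\frac{\theta^{d/\alpha}\log(\e N\theta)}N\Big),
\]
where $C'$ does not depend on $\theta$, $N$ or $y$.
\end{corollary}

\begin{proof}
The upper bound on $U$ gives $\int\e^{-\theta(U-U(x_*))}\dif x\geq\theta^{-d/\alpha}/C'$. Hence
\[
f(x)\leq C'\theta^{d/\alpha}\e^{-\theta\kappa_0|x-x_*|^\alpha}.
\]
It follows that $\omega_N\leq C'\theta^{d/\alpha}/N$ and $\mu(|x-x_*|>y\theta^{-1/\alpha})\leq C'\e^{-\kappa_0y^\alpha/2}$. Apply Theorem \ref{Th2} with $r=\theta^{-1/\alpha}$.
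\end{proof}

\begin{remark}\rm
To land within a small distance $r$ of $x_*$ with probability at least $1/2$, it is thus enough to take $\theta\asymp r^{-\alpha}$ and $N\asymp r^{-d}\log(1/r)$. No continuity of $U$ away from $x_*$ is needed. Reaching the same accuracy through \eqref{old} requires $\sigma_t\lesssim r^2$, and hence $N\geq\exp(c/r^2)$.
\end{remark}

\subsection{Discussion}
We close with the limits of these results.
\begin{itemize}
\item Like \eqref{old}, they concern the continuous-time equation. Time discretization and the adaptive zooming of \cite{Z1} are not analyzed.
\item The rates refer to the law averaged over $\bxi$. Independent outputs require independent sample sets.
\item We have not tracked the dependence of the constants on $d$. The sample size $r^{-d}\log(1/r)$ above is, up to the logarithm, that of a grid search.
\item We do not know whether the factor $\log N$ in Section \ref{S4} is needed, or whether \eqref{reg} can be dropped from Theorem \ref{Th3}.
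\end{itemize}

\end{document}
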